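# THE NUMBER OF IDEAL CUBOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of $\{0,1\}^n$ is *cube-ideal* if its cuboid is an ideal clutter. We prove that, as $n\to\infty$, the number of cube-ideal subsets of $\{0,1\}^n$ is
$$(1+o(1))\; n(n-1)\,\exp\Big(\frac{49n^2-133n+198}{64}\Big)\,2^{2^{n-1}}.$$
Almost every cube-ideal set singles out two coordinates: with $O(n^2)$ exceptions, the points outside the set all have the same parity on the other $n-2$ coordinates. We deduce that almost every ideal cuboid has $Q_6$ as its only minimally non-packing minor, and that the packing property holds for only a doubly exponentially small fraction of the ideal cuboids.

**Contents.** 1. Introduction · 2. Around an infeasible point · 3. An isoperimetric lemma · 4. Entropy · 5. Stability · 6. Clusters of defects · 7. Almost all cube-ideal sets · 8. Concluding remarks and open questions

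## 1. INTRODUCTION

A *clutter* is a family of pairwise incomparable subsets, its *members*, of a finite ground set. A *cover* is a set meeting all the members. A clutter $\mathcal C$ is *ideal* if the polyhedron $\{z\ge \mathbf 0: z(C)\ge1\ \forall C\in\mathcal C\}$ is integral. It *packs* if the minimum size $\tau(\mathcal C)$ of a cover equals the maximum number of disjoint members. *Deleting* $I$ and *contracting* a disjoint set $K$ produces the *minor* formed by the minimal sets of $\{C-K: C\in \mathcal C,\ C\cap I=\emptyset\}$. Idealness passes to minors [17]. A clutter has the *packing property* if all of its minors pack, and it is then ideal [4]. It is *minimally non-packing* if it does not pack while its proper minors do.

Let $S\subseteq\{0,1\}^n$. Its points are *feasible*, and those of its complement $\overline S$ are *infeasible*. The clutter $\operatorname{cuboid}(S)$ has one member for each $x\in S$, with incidence vector $(x_1,1-x_1,\dots,x_n,1-x_n)$. We add points modulo 2, and write $e_X=\sum_{i\in X}e_i$. The *induced clutter* of $S$ at a point $x$ consists of the minimal sets $X\subseteq[n]$ with $x+e_X\in S$. The set $S$ is *cube-ideal* if its convex hull is cut out of $[0,1]^n$ by inequalities of the form $\sum_{i\in I}x_i+\sum_{j\in K}(1-x_j)\ge1$. Abdi, Cornuéjols, Guričanová and Lee proved the following.

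**Theorem 1.1** ([1], Theorems 1.6 and 1.8). *The following are equivalent: (i) $S$ is cube-ideal, (ii) $\operatorname{cuboid}(S)$ is ideal, (iii) every induced clutter of $S$ is ideal.*

The analogous statement for the packing property is false. All induced clutters of $R_{1,1}=\{000,110,101,011\}$ have that property, but its cuboid is the ideal minimally non-packing clutter $Q_6$.

Let $G_n$ be the hypercube graph. The *degree* of $S$ is the maximum degree of $G_n[\overline S]$. Sets of degree at most two are cube-ideal [3], so there are at least $2^{2^{n-1}}$ cube-ideal sets. Others arise from arbitrary ideal clutters, from binary matroids, and from three product operations [1]. How many are there altogether, and what does a typical one look like? As far as we know, these questions have not been raised before.

**1.1. Counting cube-ideal sets.** We count subsets of $\{0,1\}^n$, not isomorphism classes, and all asymptotics are for $n\to\infty$. Let
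$$\lambda_n:=\frac{49n^2-133n+198}{64}.$$

**Theorem 1.2.** *The number of cube-ideal subsets of $\{0,1\}^n$ is $(1+o(1))\,n(n-1)\,e^{\lambda_n}\,2^{2^{n-1}}$.*

The factor $n(n-1)$ counts the *principal hyperplanes*
$$\Big\{x\in\{0,1\}^n:\sum_{k\ne i,j}x_k\equiv c \pmod 2\Big\}\qquad 1\le i<j\le n,\ c\in\{0,1\}.$$

**Theorem 1.3.** *Let $S$ be a uniformly random cube-ideal subset of $\{0,1\}^n$. With probability $1-o(1)$, the following statements hold:*

1. *There is a unique principal hyperplane $U$ with $|\overline S-U|\le n^3$.*
2. *$S$ has degree exactly three, and all of its induced clutters have the packing property.*
3. *$\operatorname{cuboid}(S)$ packs and has a $Q_6$ minor, and each of its minimally non-packing minors is isomorphic to $Q_6$.*

*Moreover, the distribution of $|\overline S-U|$ is within total variation distance $o(1)$ of the Poisson distribution with mean $\lambda_n$.*

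Seymour [17] conjectured that $Q_6$ is the only ideal minimally non-packing clutter. There are infinitely many counterexamples, even among cuboids [1, 4]. By Theorem 1.3, almost every ideal cuboid avoids all of them. Theorems 1.2 and 1.3 are proved in §7.

A *restriction* of $S$ is its intersection with a face of the hypercube, viewed as a subset of that face. Two sets are *isomorphic* if a symmetry of the hypercube maps one to the other. The next result, proved in §5, measures the gap between idealness and the packing property.

**Theorem 1.4.** *There is a constant $c>0$ such that, for large $n$, at most $2^{(1-c)2^{n-1}}$ cube-ideal subsets of $\{0,1\}^n$ have no restriction isomorphic to $R_{1,1}$. In particular, at most this many subsets have a cuboid with the packing property.*

**1.2. Ground states.** Take $h:\{0,1\}^n\to\{0,1\}$. An edge of $G_n$ is *sensitive* if $h$ differs at its ends. The *sensitivity* of $h$ is the largest number of sensitive edges at a point. Let
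$$U_h:=\{x: x_1+\dots+x_n\equiv h(x)\pmod 2\}.$$
An edge is sensitive exactly when it lies inside $U_h$ or inside $\overline{U_h}$. This correspondence is due to Gotsman and Linial [7].

We call $U_h$ a *ground state* if $h$ has sensitivity at most two. Any set whose infeasible points lie in a ground state is cube-ideal. The principal hyperplanes are the ground states with $h=x_i+x_j+c$. In §5 we prove an approximate converse.

**Theorem 1.5.** *Fix $\varepsilon>0$. For large $n$, all but at most $2^{(1-(\log_2 n)^2/n)2^{n-1}}$ of the cube-ideal sets $S\subseteq\{0,1\}^n$ satisfy $|\overline S-U|\le\varepsilon2^n$ for some ground state $U$.*

The ground states differ in how easily they accommodate an infeasible point on the wrong side. We show in §6 that the principal hyperplanes do this best.

**1.3. Earlier work.** The sets of degree zero are the complements of the independent sets of $G_n$. Korshunov and Sapozhenko [12] showed that there are $(2\sqrt e+o(1))2^{2^{n-1}}$ of them, and theirs is the closest earlier result. We borrow the decomposition into clusters, and the use of small dominating sets, from Sapozhenko's method [16]; see also [9]. Ground states that distinguish a coordinate appear in Kahn and Park's count of maximal independent sets [11].

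Cube-idealness is not a condition on edges, and it permits large infeasible faces. We therefore use an entropy argument in place of graph containers. Entropy was applied to independent sets by Kahn [10], and exposing variables in random order is an idea of Radhakrishnan [15]. The main new step is Lemma 4.1: idealness makes the neighborhood of an infeasible point predictable from a very sparse sample.

From now on $n$ is large, $\log$ has base 2, and $\tilde O(\cdot)$ hides a fixed power of $\log n$. We write $H$ for entropy and $H_2$ for the binary entropy function. We use the following form of the edge-isoperimetric inequality [8]:
$$\text{any $t$ points of a hypercube span at most $\tfrac12 t\log t$ edges.}\tag{1}$$

## 2. AROUND AN INFEASIBLE POINT

In this section we collect the consequences of idealness that we need. Given $S$ and a point $x$, let $I(x):=\{i: x+e_i\notin S\}$. A set $W\subseteq[n]$ is *void at $x$* if $x+e_X\notin S$ for all $X\subseteq W$.

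**Lemma 2.1.** *Let $x$ be an infeasible point of $S$. Then the following statements hold:*

1. *Suppose that $|I(x)|\le2$, or that $|I(x)|=3$ and some pair in $I(x)$ is void. Then the induced clutter at $x$ is ideal and has the packing property.*
2. *If $S$ is cube-ideal, then every $W\subseteq I(x)$ contains a void set of size at least $|W|/2$. In particular, every three elements of $I(x)$ include a void pair.*
3. *If $S$ is cube-ideal, then every triple in $[n]-I(x)$ contains a set $X$ with $|X|\ge2$ and $x+e_X\in S$.*

*Proof.* **(1)** The induced clutter consists of the singletons outside $I(x)$ and a clutter over $I(x)$. The latter has at most one member, or consists of two intersecting pairs. The assertion follows.

**(2)** Delete the elements outside $W$ from the induced clutter. The resulting minor is ideal, and its members have size at least two. Thus $\frac12\mathbf 1$ is a fractional cover, and there is a cover of size at most $|W|/2$. Its complement in $W$ is void.

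**(3)** If a triple $W$ violates this, then $y=x+e_W$ is infeasible, $W\subseteq I(y)$, and no pair in $W$ is void at $y$. This contradicts (2). $\square$

A *star* is a set $\{x\}\cup\{x+e_i:i\in W\}$ with $|W|=5$. Its *face* is $\{x+e_X:X\subseteq W\}$.

**Corollary 2.2.** *Prescribe the status of the 26 points that lie in the face of a star but not in the star. Then at most 63 of the 64 patterns on the star extend to a cube-ideal set.*

*Proof.* If the whole star can be infeasible, then $W$ contains a void triple by Lemma 2.1 (2). By Lemma 2.1 (3), it is then impossible for $x$ to be the only infeasible point of the star. $\square$

We also need a theorem of Simon, whose short proof we recall.

**Lemma 2.3** ([18]). *A function of sensitivity at most $s$, where $s\geq 1$, depends on at most $s4^{s-1}$ coordinates.*

*Proof.* Suppose the function depends on coordinate $i$. View the sensitive edges in direction $i$ as points of an $(n-1)$-cube. They induce a subgraph of minimum degree at least $n-2s+1$, so by (1) there are at least $2^{n-2s+1}$ of them. There are at most $s2^{n-1}$ sensitive edges in total. $\square$

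In particular, there are $n^{O(1)}$ ground states. Whenever a ground state $U=U_h$ is given, we use the following notation.

- $J$ is the set of coordinates on which $h$ depends, so $|J|\le8$, and $m:=n-|J|$.
- $G$ is the $m$-regular spanning subgraph of $G_n$ formed by the edges whose directions are outside $J$.
- $N(A)$ is the set of neighbors of $A$ in $G$.

Every edge of $G$ joins $U$ to $\overline U$, so $|U|=2^{n-1}$.

## 3. AN ISOPERIMETRIC LEMMA

Let $\delta(D)$ be the set of edges of $G_n$ with exactly one end in $D$. Say that $D$ is *$k$-bounded off $Y$* if the edges of $\delta(D)$ with no end in $Y$ form a graph of maximum degree at most $k$.

The lemma below is a variant of Talagrand's inequality [19] and Friedgut's junta theorem [6]. Up to constants, its first part also follows from the robust inequalities in [5]. We give a direct proof by the semigroup method, as in [13].

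**Lemma 3.1.** *Take an integer $k\ge1$, and suppose that $D\subseteq\{0,1\}^n$ is $k$-bounded off $Y$.*

1. *If $D\neq\emptyset$ and $|Y||\delta(D)|\le|D|^2/512$, then $|D|\ge2^{n-8k}$.*
2. *For every $\beta>0$ there is $\eta_0=\eta_0(k,\beta)>0$ with the following property. If $|Y|\le\eta_02^n$ and $|Y||\delta(D)|\le\eta_04^n$, then $1_D$ differs from some function of sensitivity at most $k$ on at most $\beta2^n$ points.*

*Proof.* We use Fourier analysis with respect to the uniform measure [14]. For $0<\rho<1$, the noise operator $T_\rho$ multiplies $\hat f(X)$ by $\rho^{|X|}$. Hypercontractivity states that $\|T_{\sqrt\rho}\,g\|_2\le\|g\|_{1+\rho}$.

Let $f=1_D$, $\mu=\mathbb Ef$ and $\eta=2^{-n}\sqrt{2|Y||\delta(D)|}$. Put $\partial_if(x)=\frac12(f(x)-f(x+e_i))$. Write $\partial_if=g_i+b_i$, where $b_i$ is the part supported on the edges with an end in $Y$. Let $\theta_i=\Pr[g_i\ne0]$. Then $\sum_i\theta_i\le2k\mu$.

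**Claim.** $\sum_i|\langle b_i,\partial_iT_\rho f\rangle|\le\eta(1-\rho^2)^{-1/2}$.

*Proof of Claim.* Fix $x$. We have $T_\rho f(x)=\mathbb Ef(y)$, where the signs $z_i=(-1)^{x_i+y_i}$ are independent with mean $\rho$. The variables $(z_i-\rho)/\sqrt{1-\rho^2}$ are orthonormal, and the inner product of the $i$th with $f(y)$ is $\rho^{-1}\sqrt{1-\rho^2}\,\partial_iT_\rho f(x)$. Bessel's inequality gives
$$\sum_i(\partial_iT_\rho f(x))^2\le(1-\rho^2)^{-1}.$$
Let $s(x)$ be the number of edges of $\delta(D)$ at $x$. By Cauchy–Schwarz, the sum in the claim is at most $2^{-n}(1-\rho^2)^{-1/2}\sum_{x\in Y}\sqrt{s(x)}$. A second application of Cauchy–Schwarz finishes the proof. $\diamond$

As $|\langle g_i,\partial_iT_\rho f\rangle|\le\theta_i/4$, we get
$$\sum_X|X|\rho^{|X|}\hat f(X)^2=\sum_i\langle\partial_if,\partial_iT_\rho f\rangle\le k\mu/2+\eta(1-\rho^2)^{-1/2}.$$
Divide by $\rho$ and integrate up to 1. For $\rho\ge\frac12$, this gives
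$$\mu-\langle f,T_\rho f\rangle=\sum_X(1-\rho^{|X|})\hat f(X)^2\le k\mu(1-\rho)+4\eta.\tag{2}$$

**(1)** Here $\eta\le\mu/16$. Take $\rho=1-\frac1{2k}$. Inequality (2) and hypercontractivity give $\mu/4\le\mu^{2/(1+\rho)}$, so $\mu\ge4^{-(4k-1)}$.

**(2)** For $\theta>0$ let $L=\{i:\theta_i\ge\theta\}$, so $|L|\le2k/\theta$. By Cauchy–Schwarz, hypercontractivity and the bound $t\rho^t\le1/(1-\rho)$,
$$\sum_{i\notin L}\langle g_i,\partial_iT_\rho f\rangle=\sum_{i\notin L}\langle T_{\sqrt\rho}\,g_i,T_{\sqrt\rho}\,\partial_if\rangle\le\Big(\frac{2k\,\theta^{(1-\rho)/(1+\rho)}}{1-\rho}\Big)^{1/2}=:\kappa.$$
Together with (2) and the claim, this yields
$$\sum_{X\not\subseteq L}\hat f(X)^2\le k(1-\rho)+4\eta+\kappa+\eta(1-\rho^2)^{-1/2}.$$
Choose $\rho$, then $\theta$, then $\eta_0$, to make the right-hand side at most $\beta/12$. Rounding the conditional expectation of $f$ given the coordinates in $L$, we get a Boolean function $h_0$ of these coordinates with $\Pr[f\ne h_0]\le\beta/3$.

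Now consider the faces obtained by fixing all coordinates outside $L$. On at least half of them, $f$ and $h_0$ differ on at most a $2\beta/3$ fraction of the points. If $\eta_0$ is small enough, fewer than half of them meet $Y$. Take a face of the first kind that avoids $Y$, and regard the restriction of $f$ to it as a function $h$ of the coordinates in $L$. Then $h$ has sensitivity at most $k$, and $\Pr[f\ne h]\le\beta$. $\square$

## 4. ENTROPY

In this section, $S$ is uniformly distributed on a nonempty family $\mathcal G$ of cube-ideal sets, and $\xi_v$ is the indicator of $v\notin S$. Let $\Omega$ contain each point with probability $p\in(0,1]$, independently of the other points and of $S$. The *sample* is the pair $(\Omega,S\cap\Omega)$. The *sample outside $v$* is the same pair with $v$ removed from both sets.

The *uncertainty* of a point $v$ is the random variable
$$a(v):=H_2\big(\Pr[\xi_v=1\mid\text{the sample outside }v]\big).$$
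It is determined by the sample, and it is independent of the event $v\in\Omega$. When $v\notin\Omega$, it is the entropy of $\xi_v$ given the observed sample.

We have $H_2(t)\le12t\log n+n^{-9}$ for all $t\in[0,1]$. So if an event $\mathcal E$ and a guess $\zeta\in\{0,1\}$ are determined by the sample outside $v$, then
$$\mathbb E[a(v)1_{\mathcal E}]\le12\log n\cdot\Pr[\mathcal E,\ \xi_v\ne\zeta]+n^{-9}.\tag{3}$$

**4.1. Predicting a neighborhood.**

**Lemma 4.1.** *For every point $x$, the following hold, where $y$ ranges over the neighbors of $x$ in $G_n$:*

1. $\sum_y\mathbb E[a(x)a(y)]=O(p^{-1}\log^3n)$.
2. $\sum_y\mathbb E[\xi_x\,a(y)1_{y\notin\Omega}]\le O(p^{-1}\log^3n)\,\mathbb E\xi_x+O(n^{-8})$.

*Proof.* Call $W\subseteq[n]$ *plausible* if $S\cap\Omega$ contains no point $x+e_X$ with $X\subseteq W$ and $|X|\in\{2,3\}$. Put
$$\ell=\lfloor\log n\rfloor+1,\qquad r=\lceil12p^{-1}\ln n\rceil+1,\qquad K=2\ell r.$$
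Let $P$ be a largest union of $\ell$ plausible sets, with ties broken by a fixed rule. We guess that $x+e_i$ is infeasible exactly when $i\in P$. Let $Z=|P\triangle I(x)|$ be the number of wrong guesses.

**Claim.** $\Pr[\xi_x=1,\ Z>K]\le n^{-10}$.

*Proof of Claim.* Fix $S$ with $x\notin S$. By repeated use of Lemma 2.1 (2), $I(x)$ is a union of $\ell$ void sets. These are plausible, so $|P|\ge|I(x)|$, and hence $Z\le2|P-I(x)|$. Subsets of plausible sets are plausible. So if $Z>K$, then some $r$-subset of $[n]-I(x)$ is plausible.

By Lemma 2.1 (3), each such $r$-subset contains at least $\binom r3/(r-2)=r(r-1)/6$ pairs or triples $X$ with $x+e_X\in S$. The probability that one of these $r$-subsets is plausible is therefore at most $n^re^{-pr(r-1)/6}\le n^{-r}$. $\diamond$

Let $Z'$ count the wrongly guessed neighbors that lie in $\Omega$. Call $x$ *active* if $Z'\le2pK$. This event is determined by the sample outside $x$.

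The set $P$ depends only on the sample at distances two and three from $x$. So given $S$ and $P$, the variable $Z'$ is binomial with parameters $Z$ and $p$. Since $pK\ge\log^2n$, the claim and Chernoff's bounds give
$$\Pr[\xi_x=1,\ x\text{ inactive}]\le2n^{-10},\qquad\Pr[Z>8K,\ Z'\le2pK+1]\le n^{-10}.\tag{4}$$

**(1)** Let $\mathcal E_y$ be the event that $\Omega-\{y\}$ contains at most $2pK$ wrongly guessed neighbors of $x$. This event and the guess for $y$ are determined by the sample outside $y$. The event holds when $x$ is active, and it implies $Z'\le2pK+1$. In particular,
$$a(x)a(y)\le a(x)1_{x\text{ inactive}}+a(y)1_{\mathcal E_y}.$$
Apply (3) to both terms, guessing $\xi_x=0$ in the first, and sum over $y$. By (4), the total is at most
$$12\log n\cdot\mathbb E[Z1_{Z'\le2pK+1}]+o(1)=O(K\log n).$$

**(2)** For every value of the sample,
$$\sum_{y\notin\Omega}a(y)\le12\log n\,\big(8K+n\Pr[Z>8K\mid\text{sample}]\big)+n^{-8}.$$
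Use this bound when $x$ is active, and the trivial bound $n$ otherwise. Multiply by $\xi_x$, take expectations and apply (4). $\square$

**4.2. The uncertain points of a large family.** For $p=1/\log n$, let
$$V:=\{v:a(v)\ge1/2\}.$$
Put $\gamma=(\log\log n)^{-1/2}$. Call $\Omega$ *sparse* if no point has more than $\gamma n$ neighbors in $\Omega$. In that case $|\Omega|\le\gamma2^n$. The probability that $\Omega$ is not sparse is at most $4^np^{\gamma n}=o(2^{-n})$. We write $\delta_G(D)$ for the edges of $\delta(D)$ that belong to $G$.

**Proposition 4.2.** *Take a ground state $U$, a set $R\subseteq\overline U$ and a number $M\ge|R|$. Suppose that $\overline S\subseteq U\cup R$ for all $S\in\mathcal G$, and that*
$$\log|\mathcal G|\ge2^{n-1}-M\log^2n/n.$$
*Let $p=1/\log n$ and $D=V\triangle U$. Then $D$ is $(4+|J|)$-bounded off a set $Y$ that is determined by the sample, and*
$$\mathbb E|\delta_G(D)|=\tilde O(M),\qquad\mathbb E\big[|Y|1_{\Omega\text{ sparse}}\big]=\tilde O(M/n).$$

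*Proof.* For an edge $xy$ of $G$ let
$$\varphi(xy)=a(x)a(y)+(1-a(x))(1-a(y)),$$
and let $\Phi$ be the sum of $\varphi$ over the edges of $G$. The edges of $\delta_G(D)$ are precisely the edges of $G$ inside $V$ or inside $\overline V$, and each of them has $\varphi\ge\frac12$. Also, $\varphi(xy)\ge\min\{a(x),1-a(x)\}$. Hence
$$|\delta_G(D)|\le2\Phi,\qquad\sum_{v\in V}(1-a(v))\le2\Phi/m.\tag{5}$$

**Claim 1.** *$H(S\mid\text{sample})\ge(1-p)2^{n-1}-\tilde O(M/n)$, and $\mathbb E\Phi=\tilde O(M)$.*

*Proof of Claim.* Let $\Psi(q)$ and $\Phi_q$ denote $\sum_v\mathbb Ea(v)$ and $\Phi$ when the sampling rate is $q$. Sum the identity $a(x)+a(y)=1+2a(x)a(y)-\varphi(xy)$ over the edges of $G$. Each edge has an end $x\in\overline U$, and $a(x)=0$ unless $x\in R$. So Lemma 4.1 (1) gives
$$\Psi(q)\le2^{n-1}+O\Big(\frac{M\log^3n}{qn}\Big)-\frac{\mathbb E\Phi_q}{m}.\tag{6}$$
We also have $\Psi(q)\le2^{n-1}+M$, which we use for $q\le1/n$.

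Give the points independent uniform times in $[0,1]$, and let $\Omega$ consist of those with time less than $p$. The chain rule, applied in order of time, yields
$$H(S\cap\Omega\mid\Omega)=\int_0^p\Psi(q)\,dq\le p2^{n-1}+\tilde O(M/n).$$
Subtracting this from $H(S)=\log|\mathcal G|$ proves the first assertion. By subadditivity,
$$H(S\mid\text{sample})\le\mathbb E\sum_{v\notin\Omega}a(v)=(1-p)\Psi(p).$$
The second assertion now follows from (6). $\diamond$

By (5), this proves the bound on $\delta_G(D)$. For a set $B$ of points, let $\sigma(B)$ be the maximum number of disjoint stars in $B$ whose directions lie outside $J$.

**Claim 2.** $\mathbb E\,\sigma(V-\Omega)=\tilde O(M/n)$.

*Proof of Claim.* Condition on the sample, and take $\sigma(V-\Omega)$ such stars in $V-\Omega$. Expose first the points outside these stars, and then the stars themselves in uniformly random order. With probability at least $1/27$, a given star comes after all the other stars that meet its face. By Corollary 2.2, it then contributes at most $\log63$ bits rather than 6.

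Put $c_0=(6-\log63)/27$. Averaging over the orders, the conditional entropy of $S$ is at most
$$\sum_{v\notin\Omega}a(v)+\sum_{v\in V}(1-a(v))-c_0\,\sigma(V-\Omega).$$
Take expectations and apply (5), (6) and Claim 1. $\diamond$

**Claim 3.** *If $\Omega$ is sparse, then $\sigma(V)+\sigma(\overline V)=O(\sigma(V-\Omega)+|\delta_G(D)|/n)$.*

*Proof of Claim.* Call a point *heavy* if it meets more than $m/20$ edges of $\delta_G(D)$. There are $b\le40|\delta_G(D)|/m$ heavy points.

Consider a star contained in one of $V,\overline V$ and having no heavy point. For at least $m-12m/20=0.4m$ directions $i\notin J$, its translate by $e_i$ lies in the other one of $V,\overline V$ and avoids $\Omega$. In any family of such stars, one direction works for at least a third of them. Translation preserves disjointness, so
$$\sigma(\overline V)\le3\sigma(V-\Omega)+b\quad\text{and}\quad\sigma(V)\le3\sigma(\overline V)+b.\qquad\diamond$$

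Let $Y$ be the union of the stars in two families attaining $\sigma(V)$ and $\sigma(\overline V)$. By maximality, no point meets five edges of $\delta_G(D)$ that avoid $Y$. So $D$ is $(4+|J|)$-bounded off $Y$. Claims 2 and 3 give the bound on $|Y|$. $\square$

## 5. STABILITY

Here we prove Theorems 1.5 and 1.4. The next remark follows by choosing $\overline S-U$ first, and then ignoring the faces that it meets.

**Remark 5.1.** *Take $\beta\in(0,\frac12]$, a set $U$ of $2^{n-1}$ points, disjoint 3-dimensional faces $F_1,\dots,F_b$, and sets $B_i\subseteq F_i\cap U$. The number of sets $S$ with $|\overline S-U|\le\beta2^n$ and $\overline S\cap F_i\ne B_i$ for all $i$ is at most*
$$2^{2^{n-1}+H_2(\beta)2^n}(255/256)^{b-\beta2^n}.$$

*Proof of Theorem 1.5.* Let $\mathcal G$ be the family of exceptional sets, and suppose that it exceeds the stated bound for infinitely many $n$. Fix a sufficiently small $\beta\in(0,\varepsilon]$. Apply Proposition 4.2 with $U$ the set of even points, $R=\overline U$ and $M=2^{n-1}$. Here $J=\emptyset$.

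By that proposition, Lemma 4.1 (2) and Markov's inequality, the following hold with probability $1-o(1)$:

- $\Omega$ is sparse, $|\delta(D)|\le n^{1/4}2^n$ and $|Y|\le n^{-3/4}2^n$;
- there are at most $n^{1/4}2^n$ adjacent pairs $(x,y)$ with $x\in\overline S$ and $y\in V-\Omega$.

Assume that they hold. Each point of $\overline S-V$ either meets at least $n/3$ edges of $\delta(D)$, or has at least $n/2$ neighbors in $V-\Omega$. Thus $|\overline S-V|=o(2^n)$. Lemma 3.1 (2) gives a function $h$ of sensitivity at most four with $|V\triangle U_h|\le\beta2^{n-1}$. Consequently, at least half of the sets $S\in\mathcal G$ satisfy $|\overline S-U_h|\le\beta2^n$ for some such $h$.

By Lemma 2.3, $h$ depends on at most 256 coordinates. So there are $n^{O(1)}$ choices for $h$, and $|U_h|=2^{n-1}$. By the definition of $\mathcal G$, the set $U_h$ is not a ground state, so some point meets three sensitive edges.

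Translate this claw along the coordinates on which $h$ does not depend. Half of the translates lie in $U_h$, and they span at least $2^{n-257}$ disjoint 3-dimensional faces. By Lemma 2.1 (2), $\overline S$ meets none of these faces in exactly the claw. For small enough $\beta$, Remark 5.1 gives $\log|\mathcal G|\le2^{n-1}-c'2^n$ for a constant $c'>0$. This is a contradiction. $\square$

*Proof of Theorem 1.4.* Let $t_n$ be the number of cube-ideal subsets of $\{0,1\}^n$ with no restriction isomorphic to $R_{1,1}$. Given a ground state $U$, partition the hypercube into $2^{n-3}$ faces along three directions outside $J$. If $\overline S\cap F=U\cap F$ for one of these faces $F$, then $S$ has such a restriction.

Theorem 1.5 and Remark 5.1, with $\varepsilon=\beta$ small, therefore give $t_{n_0}<2^{2^{n_0-1}}$ for some $n_0$. Restrictions of cube-ideal sets are cube-ideal ([1], Remark 1.5), so $t_{n+1}\le t_n^2$. This proves the first assertion. A cuboid with the packing property is ideal and has no $Q_6$ minor, which gives the second. $\square$

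## 6. CLUSTERS OF DEFECTS

Fix a ground state $U$. The *defects* of $S$ are the points of $\overline S-U$. For $A\subseteq\overline U$, let $w(A)$ be the probability that the complement of $A\cup B$ is cube-ideal, where $B$ is a uniformly random subset of $U$. Thus exactly $w(A)2^{2^{n-1}}$ cube-ideal sets have defect set $A$.

A set of points is *$r$-linked* if it becomes connected when points at Hamming distance at most $r$ are joined. For fixed $r$, there are at most $2^nn^{O(t)}$ such sets of size $t$, as one sees by traversing a spanning tree. A *cluster* is a nonempty 10-linked subset of $\overline U$.

The next lemma rests on the fact that cube-idealness can be checked one infeasible component at a time (cf. [2]).

**Lemma 6.1.** *We have $w(\emptyset)=1$. If $A_1,\dots,A_t$ are the maximal clusters in $A$, then $w(A)=\prod_iw(A_i)$.*

*Proof.* Let $x$ lie in a component $C$ of $G_n[\overline S]$. The induced clutter at $x$ consists of the minimal sets $X$ with $x+e_X\notin C$, so it depends only on $C$. If $C\subseteq U$, it is ideal by Lemma 2.1 (1).

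Let $U_i$ be the union of the components of $G_n[U]$ that contain a neighbor of $A_i$ in $G_n$. Two points in one component of $G_n[U]$ differ only on $J$, so the sets $U_i$ are disjoint. Every infeasible component meeting $A_i$ lies in $A_i\cup U_i$. By Theorem 1.1, cube-idealness is thus the intersection of independent events of probabilities $w(A_1),\dots,w(A_t)$. $\square$

**6.1. Clusters with more than one point.** Let $\varepsilon_0=2^{-110}$.

**Proposition 6.2.** *The sum of $w(A)$ over all clusters $A$ with $2\le|A|\le\varepsilon_02^n$ is $o(1)$, uniformly in $U$.*

*Proof.* Write $g=|N(A)|$. As $G$ is regular and bipartite, $|A|\le g\le m|A|$.

**Claim 1.** *The clusters with $2\le|A|<n^3$ contribute $o(1)$.*

*Proof of Claim.* Let $|A|=s$, and take a cube-ideal set with defect set $A$. Half of the points in any face of positive dimension with directions outside $J$ belong to $\overline U$. So by Lemma 2.1 (2), each $x\in A$ has $O(\log n)$ infeasible neighbors in $G$. This leaves $2^{O(s\log^2n)}$ choices for $B\cap N(A)$, and hence
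$$w(A)\le2^{-g+O(s\log^2n)}.$$
If $s\le n/10$, then $g\ge sm-2\binom s2\ge0.8sn$, because two points have at most two common neighbors. If $n/10<s<n^3$, then (1) applied to $A\cup N(A)$ gives $g\ge sm/(5\log n)$. There are at most $2^nn^{O(s)}$ clusters of size $s$. Summing over $s\ge2$ proves the claim. $\diamond$

For $g\ge n^3$, let $t=\lceil g(1+\ln m)/m\rceil$.

**Claim 2.** *Take $g\ge n^3$ and $T\subseteq U$ with $|T|=t$. The sum of $w(A)$ over all $A\subseteq N(T)$ with $|N(A)|=g$ and $|A|\le\varepsilon_02^n$ is at most $2^{-t\log^2n}$.*

*Proof of Claim.* Suppose not, and let $\mathcal G$ consist of the cube-ideal sets whose defect set $A$ is of this form. Proposition 4.2 applies with $R=N(T)$ and $M=nt=\tilde O(g)$.

We first bound $\mathbb E|D|$ from below. Let $\alpha=\mathbb E|A|\ge g/n$, and let $b$ be the number of edges of $G$ between $A$ and $V-\Omega$. Summing Lemma 4.1 (2) over $R$ gives $\mathbb Eb=\tilde O(\alpha)$. Every point of $N(A)$ lies in $\Omega$, in $D$, or in $V-\Omega$. Count first the edges of $G$ leaving $A$, and then the points of $N(A)$. As $\Omega$ is independent of $A$, we obtain
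$$m\alpha\le pm\alpha+m\,\mathbb E|D|+\mathbb Eb,\qquad g\le pg+\mathbb E|D|+\mathbb Eb.$$
The first inequality gives $\alpha\le2\,\mathbb E|D|$. The second then gives $g=\tilde O(\mathbb E|D|)$.

It follows from Proposition 4.2 that
$$\mathbb E\Big[\big(|D|-n^{-1/4}|\delta_G(D)|-n^{3/4}|Y|\big)1_{\Omega\text{ sparse}}\Big]>0.$$
Fix a sample for which the expression inside the expectation is positive. Then $\Omega$ is sparse, $D\ne\emptyset$, $|\delta(D)|\le(n^{1/4}+8)|D|$ and $|Y|\le n^{-3/4}|D|$. Lemma 3.1 (1), with $k=12$, gives $|D|\ge2^{n-96}$.

On the other hand, $H_2(0.1)<\frac12$, so every point of $V-\Omega$ is infeasible with conditional probability at least $0.1$. Since $|A|\le\varepsilon_02^n$ always holds,
$$|D-U|=|V-U|\le(10\varepsilon_0+\gamma)2^n.$$
Counting the edges of $G$ at $D\cap U$ gives $|D\cap U|\le|D-U|+|\delta_G(D)|/m$. Thus $|D|\le(20\varepsilon_0+o(1))2^n<2^{n-96}$, a contradiction. $\diamond$

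Now let $A$ be a cluster with $n^3\le|A|\le\varepsilon_02^n$. Select each point of $N(A)$ with probability $(\ln m)/m$. Then, for each point of $A$ with no selected neighbor in $G$, add one such neighbor. The expected number of points chosen is at most $t$. Hence there is $T\subseteq N(A)$ with $|T|=t$ and $A\subseteq N(T)$.

Any such $T$ is 12-linked, so for each $g$ there are at most $2^nn^{O(t)}$ choices for it. There are at most $2^n$ values of $g$, and $t\ge n^2$. By Claim 2, these clusters contribute $o(1)$ as well. $\square$

**6.2. Single defects.** Let $\lambda(U):=\sum_{v\in\overline U}w(\{v\})$.

**Proposition 6.3.** *If $U$ is a principal hyperplane, then $\lambda(U)=\lambda_n$. For every other ground state, $\lambda(U)\le\frac9{16}n^2+O(n)$.*

*Proof.* Let $U=U_h$, let $v$ be the only defect, and let $s\le2$ be the number of sensitive edges at $v$. Then $v$ has $n-s$ neighbors in $U$.

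A pair of elements of $I(v)$ that is not contained in $J$ leads from $v$ to another point of $\overline U$, so it is not void. Hence, by Lemma 2.1 (2), if $S$ is cube-ideal and $I(v)$ has two elements outside $J$, then $|I(v)|=2$.

Now condition on a value of $I(v)$ that has size at most two and is disjoint from $J$. The only infeasible points that may have three infeasible neighbors are the points $u=v+e_k$ with $k\in I(v)$. Each such $u$ has the same sensitive directions as $v$. The induced clutters at these points are ideal independently, each with the same probability $q$.

If $s\le1$, then $q=1$. Suppose that $s=2$, with sensitive directions $i,j$. The points $v+e_i$ and $v+e_j$ are feasible. So by Lemma 2.1, the set fails to be cube-ideal on account of $u$ exactly when
$$u+e_i\notin S,\qquad u+e_j\notin S,\qquad u+e_i+e_j\in S.$$
If $u+e_i+e_j\in U$, then $q=7/8$. This happens precisely when $v$ lies on a square of sensitive edges. Otherwise $q=3/4$.

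Suppose that $h$ has a square of sensitive edges. No other edge at its four points is sensitive, so $h$ takes the same values on every adjacent parallel square. By induction it does so on all parallel squares. Thus $h=x_i+x_j+c$, and $U$ is principal.

If $U$ is not principal, it follows that $2^sq^2\le9/4$ for every $v$. The probability that $I(v)$ has at most one element outside $J$ is $O(n2^{-n})$. Therefore
$$w(\{v\})\le\binom m2 2^{s-n}q^2+O(n2^{-n})\le\Big(\frac98n^2+O(n)\Big)2^{-n},$$
which gives the stated bound.

If $U$ is principal, then $m=n-2$ and $I(v)$ is always disjoint from $J$. Hence
$$\lambda(U)=2^{n-1}\cdot2^{-m}\Big(1+\frac78\,m+\frac{49}{64}\binom m2\Big)=\lambda_n.\qquad\square$$

## 7. ALMOST ALL CUBE-IDEAL SETS

**7.1. The asymptotic formula.** Let $U$ be a principal hyperplane. A cube-ideal set is *typical for $U$* if it has at most $n^3$ defects, and any two of them are at distance more than 10.

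*Proof of Theorem 1.2.* For every ground state $U$, Lemma 6.1 and Proposition 6.2 give
$$\sum_{|A|\le\varepsilon_02^n}w(A)\le\prod_{\substack{A\text{ a cluster}\\|A|\le\varepsilon_02^n}}(1+w(A))\le e^{\lambda(U)+o(1)}.$$
There are $n^{O(1)}$ ground states, and $\frac9{16}<\frac{49}{64}$. The upper bound now follows from Proposition 6.3 and Theorem 1.5 with $\varepsilon=\varepsilon_0$.

For the lower bound, let $U$ be principal. Uniformly for $k\le n^3$, there are $(1-o(1))2^{(n-1)k}/k!$ subsets of $\overline U$ of size $k$ whose points are pairwise at distance more than 10. Each has weight $(\lambda_n/2^{n-1})^k$. So the number of sets that are typical for $U$ and have $k$ defects is
$$(1-o(1))\,\frac{\lambda_n^k}{k!}\,2^{2^{n-1}}.\tag{7}$$
The sum over $k\le n^3$ is $(1-o(1))e^{\lambda_n}2^{2^{n-1}}$.

Distinct principal hyperplanes share at most $2^{n-2}$ points. So at most $2^{2^{n-2}+O(n^4)}$ sets have at most $n^3$ defects with respect to two of them. This overlap is negligible, and summing over the $n(n-1)$ principal hyperplanes finishes the proof. $\square$

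**7.2. The minors of a typical cuboid.** A subset of a face is *polar* if it contains two points that are antipodal in the face, or lies in a facet of the face [1]. Every subset of a face of dimension one or two is polar.

**Lemma 7.1.** *Let $S$ be typical for $U$, and let $F$ be a face of positive dimension in which $S\cap F$ is not polar. Then $S\cap F=F-U$.*

*Proof.* We have $\dim F\ge3$. Let $k\ge1$ be the number of directions of $F$ outside $J=\{i,j\}$. Antipodes are taken in $F$.

Suppose that $k$ is even. Then $F-U$ is closed under taking antipodes, so at least half of its points are defects. However, $F$ can be partitioned into 3-dimensional faces, each with four points of $\overline U$ and at most one defect. This is a contradiction.

So $k$ is odd, and the antipodal map exchanges $F\cap U$ and $F-U$. A point of $F\cap U$ is therefore infeasible unless its antipode is a defect. It remains to show that $F$ contains no defect.

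Suppose that $v\in F$ is a defect. Among its $k$ neighbors in $F\cap U$, at most two are infeasible, and at most one is the antipode of a defect. So $k\le3$ and $\dim F\le5$, and $v$ is the only defect in $F$. Its antipode is not adjacent to it, so in fact $k\le2$. Hence $k=1$, and $F$ has three directions $i,j,l$.

The point $u=v+e_l$ and its three neighbors in $F$ are infeasible, while $v+e_i$ and $v+e_j$ are feasible. By Lemma 2.1 (2), $u+e_i+e_j$ is infeasible. Then $S\cap F$ lies in a facet of $F$, a contradiction. $\square$

We need the following consequence of Seymour's theorem on binary clutters.

**Theorem 7.2** ([17]; see [1], Remark 3.11 and Theorem 3.12). *If $S'$ is an affine space over $GF(2)$, then every minimally non-packing minor of $\operatorname{cuboid}(S')$ is isomorphic to $Q_6$.*

*Proof of Theorem 1.3.* The proof of Theorem 1.2 shows that, with probability $1-o(1)$, statement **(1)** holds and $S$ is typical for $U$. The Poisson approximation follows from (7). In particular, the number of defects tends to infinity in probability.

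**(2)** In a typical set, a defect has at most two infeasible neighbors. A point of $U$ has two neighbors in $U$ and is adjacent to at most one defect. So the degree is at most three, and Lemma 2.1 shows that all induced clutters have the packing property.

Given $U$ and the defect set, the configurations around different defects are independent. By the computation in Proposition 6.3, a defect has an infeasible neighbor $u$ with probability $1-o(1)$. With conditional probability $1/7$, the whole square of $G_n[U]$ through $u$ is infeasible, and then $u$ has three infeasible neighbors. So the degree equals three with probability $1-o(1)$.

**(3)** We may assume that $S$ is typical and has a defect. By Lemma 7.1, $S$ is polar, which means that its cuboid packs ([1], Remark 1.9). By Theorem 1.4, we may also assume that $S$ has a restriction isomorphic to $R_{1,1}$, so its cuboid has a $Q_6$ minor.

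Let $\mathcal C$ be a minimally non-packing minor of $\operatorname{cuboid}(S)$, obtained with as many deletions as possible. Then $\tau(\mathcal C)\ge2$, and every element of $\mathcal C$ lies in a member. Each pair $\{2i-1,2i\}$ is a cover of the cuboid. So whenever one element of a pair is deleted, the other is contracted. Thus $\mathcal C$ is obtained by contractions alone from the cuboid of a restriction $S'$.

If every pair had a contracted element, then $\mathcal C$ would be a minor of an induced clutter ([1], Remark 1.7), contrary to (2). So some pair survives, and $\tau(\mathcal C)=2$. As $\mathcal C$ does not pack, $S'$ has no antipodal points.

Suppose that $S'$ lies in a facet. Then some element of $\operatorname{cuboid}(S')$ lies in no member. That element must have been contracted, and deleting it instead gives the same minor. This contradicts the choice of deletions.

Hence $S'$ is not polar. By Lemma 7.1 it is an affine space over $GF(2)$, so $\mathcal C$ is isomorphic to $Q_6$ by Theorem 7.2. $\square$

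## 8. CONCLUDING REMARKS AND OPEN QUESTIONS

Let $\pi_n$ be the number of subsets of $\{0,1\}^n$ whose cuboid has the packing property. Since $\pi_{n+1}\le\pi_n^2$, the ratio $(\log\pi_n)/2^{n-1}$ converges. Its limit is less than 1 by Theorem 1.4.

The limit is at least $\frac12$. Indeed, suppose that every infeasible point has Hamming weight divisible by four. Then the set has degree zero and no restriction isomorphic to $R_{1,1}$. Its cuboid therefore has the packing property, by Theorem 1.11 and §1.4 of [1].

**Question 8.1.** *What is $\lim_{n\to\infty}(\log\pi_n)/2^{n-1}$?*

The constant $\lambda_n$ is determined by a single non-ideal clutter, the triangle $\{\{1,2\},\{2,3\},\{1,3\}\}$. Our upper bound uses more of idealness, through Lemma 2.1 (2). We do not know whether this is necessary.

**Question 8.2.** *Is almost every cuboid without a triangle minor ideal?*
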